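# On the Optimal Decoding Error Weight of One or More Deletion Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly random $q$-ary word of length $n$ is sent over $t$ independent deletion channels with deletion probability $p$, and the decoder is charged the normalized Levenshtein distance between its output and that word. For $t=2$, Sabary, Bar-Lev, Gershon, Yucovich, and Yaakobi gave a lower bound of about $\frac{3q-1}{q-1}p^2$ on the expected charge of a degraded maximum-likelihood decoder. This paper determines the optimum over all decoders. For fixed $q$, when $n\to\infty$ and then $p\to0$, we give an explicit formula that is exact up to a factor $1+o(1)$, uniformly over $1\le t\le c_0/p$, where $c_0>0$ depends only on $q$. The degraded decoder attains this value. For two channels the optimum is $\big(\frac{3q-1}{q-1}+\frac{4}{q^2-1}+o(1)\big)p^2$, so the earlier constant is not tight. Throughout the range the optimum is $(\Theta(tp))^t$, which sharpens the known estimate $(tp)^{\Theta(t)}$ when running time is unrestricted. We also study the channel that deletes exactly $k$ random symbols. Returning the channel output is exactly optimal for almost all outputs when $k\le n/(600\ln n)$, and for almost none when $2qn/\log_q n\le k\le n/2$.

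## I. Introduction

A DNA-based storage system reads each stored strand several times, and every read may miss some symbols. Recovering a word from such copies is the subject of *sequence reconstruction* [4] and *trace reconstruction* [3]; see [5] for recent progress. These problems ask how many copies are needed for exact recovery. When the number of copies is given and is too small for that, the question becomes how close a decoder can get.

Sabary *et al.* [1] measure closeness by the *expected normalized distance*, and call a decoder that minimizes it an *ML$^*$ decoder*. For two deletion channels they analyze a substitute, the *ML$^D$ decoder*, which returns a most likely shortest common supersequence of the outputs. Their main result for this setup is a lower bound for that decoder which, for long words and small $p$, is about $\frac{3q-1}{q-1}p^2$. The conference version [2] gives the same expression as an approximation of the true value. More than two channels are left as an open problem. For the binary channel that deletes exactly $k\le2$ symbols, [1] shows that the ML$^*$ decoder almost always agrees with the *lazy decoder*, which returns its input.

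The same question is studied under the name *approximate trace reconstruction*. Chase and Peres [6] showed that a constant number of traces gives any fixed accuracy for a random word. Chakraborty, Das, and Krauthgamer [7] analyzed three traces with insertions and deletions. The closest result is due to Chen, De, Lee, Servedio, and Sinha [8]. For binary words and $t$ at most a small constant times $1/p$, they give a polynomial-time decoder with normalized distance $(tp)^{\Omega(t)}$, and a lower bound of $(tp)^{O(t)}$ for every decoder. These bounds differ by a constant factor in the exponent. A single trace is treated in [9], likelihood-based algorithms in [11], and information rates of several deletion channels in [10].

This paper finds the exponent and the leading constant. Define

$$\mathcal P_{\rm run}\triangleq\sum_{r\ge1}\frac{(q-1)^2}{q^{r+1}}\big(1-(1-p)^r\big)^t,\qquad A_t\triangleq2(q^2-1)\sum_{r\ge1}\frac{(r+1)^t-r^t}{q^{2r}}-2^t. \tag{1}$$

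Our main result, Theorem 21, concerns a uniformly random word, a fixed alphabet, and $tp\le c_0(q)$. It states that as $n\to\infty$, both the ML$^*$ and the ML$^D$ decoder have expected normalized distance

$$\Big(1+O\big(\sqrt p\,\ln^3(1/p)\big)\Big)\big(\mathcal P_{\rm run}+A_tp^t\big),$$

where the implied constant does not depend on $t$. For two binary channels this is about $\frac{19}{3}p^2$, compared with $5p^2$ in [1], [2]. Unlike [8], we make no claim about running time. Our second result, Theorem 11, shows that the lazy decoder remains optimal for almost all outputs up to $k$ of order $n/\log n$, and that this order is the right one.

Both results rest on a way of cutting a transmission into blocks on which shortest common supersequences can be found separately. It combines two known ideas. The first is the self-matching of a word, from the work of Haeupler and Shahrasbi on synchronization strings [12]. The second is to examine where an optimal alignment departs from the true one, as in [7], [13]. The role of runs and alternating sequences was identified in [1], [2]. Moments of run lengths also appear in [10], and uncertain run lengths drive the lower bound of [8].

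The paper proceeds as follows. Section II defines the channels and decoders, and Section III proves the block decomposition. Section IV applies it to the $k$-deletion channel. Section V proves the matching bounds for $t$ deletion channels. Section VI concludes with open problems.

## II. Definitions and Preliminaries

Fix $q\ge2$ and let $\Sigma_q=\{0,\dots,q-1\}$. The letter $C$ denotes positive constants that depend only on $q$ and may change from line to line. For an interval $I$ of positions, $x_I$ is the corresponding segment of $x$. A *run* is a maximal interval on which $x$ is constant.

The *Levenshtein distance* $d(x,y)$ is the least number of insertions and deletions that turn $x$ into $y$. It does not change when a common prefix or suffix is removed. It equals $2s-|x|-|y|$, where $s$ is the length of a *shortest common supersequence* (SCS) of $x$ and $y$. The *embedding number* $\mathsf{Emb}(x;y)$ counts the sets of positions whose deletion turns $x$ into $y$. If $y$ is obtained by one deletion from a run of length $r$, then $\mathsf{Emb}(x;y)=r$. For $Y=(y_1,\dots,y_t)$ we write

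$$W(x;Y)\triangleq\prod_{i=1}^t\mathsf{Emb}(x;y_i).$$

The transmitted word $x$ is uniform on $\Sigma_q^n$. The channel $k\text{-}\mathsf{Del}$ deletes a uniformly random set of $k$ positions. The channel $\mathsf{Del}(p)$ deletes each position independently with probability $p>0$, so

$$\Pr\{y\mid x\}=p^{|x|-|y|}(1-p)^{|y|}\,\mathsf{Emb}(x;y).$$

**Definition 1. The ML$^*$ decoder.** A decoder $\mathcal D$ maps the channel outputs $Y$ to a word of any length. It may depend on $n$ and on the channel parameters. Its expected normalized distance is $\mathsf P_{\rm err}(n,\mathcal D)\triangleq\frac1n\mathbb E\,d(\mathcal D(Y),x)$. A decoder that minimizes this value is denoted by $\mathcal D_{\mathsf{ML}^*}$.

**Definition 2. The ML$^D$ decoder.** Among the SCSs $z$ of $y_1,\dots,y_t$, the decoder $\mathcal D_{\mathsf{ML}^D}$ returns one that maximizes $W(z;Y)$. Ties are broken lexicographically.

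**Definition 3. Histories.** A *history* consists of a word $x$ and $t$ sets $E_1,\dots,E_t$ of its positions. Its $i$-th output $y_i$ is obtained by deleting $E_i$ from $x$. For an interval $I$, let $y_{i,I}$ be the part of $y_i$ that comes from $I$, and put $Y_I=(y_{1,I},\dots,y_{t,I})$. Let $\Delta_i(I)=|E_i\cap I|$ and $\Delta(I)=\sum_i\Delta_i(I)$.

Thus $W(x;Y)$ is the number of histories with word $x$ and outputs $Y$.

## III. Properties of Shortest Common Supersequences

We begin with a measure of how closely a word resembles a shifted copy of itself.

**Definition 4. Deficiency.** A *self-matching* of size $m$ in a word $w$ consists of positions $a_1<\dots<a_m$ and $b_1<\dots<b_m$ such that $a_s<b_s$ and $w_{a_s}=w_{b_s}$ for all $s$. The *deficiency* $\delta(w)$ is $|w|$ minus the largest size of a self-matching.

**Claim 5.** *The deficiency has the following properties.*

1. *A nonempty word has $\delta(w)\ge1$, with equality exactly when it is constant.*
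2. *If $u$ is a segment of $w$, then $\delta(u)\le\delta(w)$. Also, $\delta(uv)\le\delta(u)+\delta(v)$.*
3. *Deleting one symbol increases $\delta$ by at most one.*
4. *For $w$ uniform on $\Sigma_q^\ell$ and $j\ge0$, we have $\Pr\{\delta(w)\le j\}\le e^{4j-\ell/4}$.*
5. *Fix a position in a uniformly random word $w$. The probability that some interval $I$ starting there has $|I|\ge\lambda\,\delta(w_I)$ is at most $Ce^{-\lambda/4}$. The same holds for intervals ending there.*

*Proof:* No $b_s$ is the first position and no $a_s$ is the last. Hence the size is at most $|w|-1$, and equality forces the pairs $(s,s+1)$. This gives 1).

An end position lies in at most one pair, and any position lies in at most two. Self-matchings of $u$ and $v$ together form one of $uv$. These facts give 2) and 3).

For 4), we may take $j\le\ell$ to be an integer. There are at most $\binom\ell j^2$ choices of positions for a self-matching of size $\ell-j$. Exposing $w$ from left to right shows that each succeeds with probability $q^{j-\ell}\le2^{j-\ell}$. Since $\binom\ell j\le5^j(6/5)^\ell$, the union bound is at most $50^j(0.72)^\ell\le e^{4j-\ell/4}$.

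For 5), suppose $\delta(w_I)=j$ and $|I|\ge\lambda j$. By 2), the interval of length $\lceil\lambda j\rceil$ with the given endpoint has deficiency at most $j$. The probability is therefore at most $\sum_{j\ge1}e^{(4-\lambda/4)j}$. This is at most $Ce^{-\lambda/4}$ for $\lambda\ge20$, and smaller $\lambda$ are covered by enlarging $C$. ∎

**Definition 6. Blocks.** In a history with word $x$, an interval $I$ is *weak* if $\delta(x_I)\le\Delta(I)$. The cut between positions $j$ and $j+1$ is *firm* if no weak interval contains both. The firm cuts divide the positions into intervals, called *blocks*.

**Claim 7.** *A run that contains a deleted position lies inside one block. A block $B$ with $\Delta(B)\ge1$ satisfies $\delta(x_B)\le2\Delta(B)$.*

*Proof:* Such a run is weak, and a weak interval does not cross a firm cut. A block with $\Delta(B)\ge1$ is a union of weak intervals. A minimal subfamily with the same union covers each position at most twice, because among three intervals with a common point, one lies in the union of the others. By Claim 5, $\delta(x_B)\le\sum_I\delta(x_I)\le\sum_I\Delta(I)\le2\Delta(B)$, where the sums are over this subfamily. ∎

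**Lemma 8.** *Cut a history at any set of firm cuts, into intervals $B_1,\dots,B_m$. The SCSs of $Y$ are exactly the words $z_1\cdots z_m$ in which each $z_j$ is an SCS of $Y_{B_j}$. For these words,*

$$W(z_1\cdots z_m;Y)=\prod_jW(z_j;Y_{B_j}).$$

*Consequently, $\mathcal D_{\mathsf{ML}^D}(Y)$ is the concatenation of the words $\mathcal D_{\mathsf{ML}^D}(Y_{B_j})$. If $t=2$, then $d(y_1,y_2)=\sum_jd(y_{1,B_j},y_{2,B_j})$.*

*Proof:* Let $H$ be the given history, and let $H'$ be a history with the same outputs whose word is as short as possible. Let $v(j)\in\mathbb Z^t$ record how many of the first $j$ positions of $H$ each channel retains. Define $v'$ from $H'$ in the same way. These are monotone lattice paths with the same endpoints. We show that $v'$ visits $v(j)$ whenever the cut after $j$ is firm.

Suppose it does not. Take the largest $a<j$ and the smallest $b>j$ for which $v'$ visits $v(a)$ and $v(b)$. These two points are distinct, so $v(a)=v'(a')$ and $v(b)=v'(b')$ with $a'<b'$. The intervals $I=[a+1,b]$ of $H$ and $I'=[a'+1,b']$ of $H'$ have the same outputs. The minimality of $H'$ therefore gives $|I'|\le|I|$. The number of deletions of $H'$ in $I'$ is $\Delta(I)-t(|I|-|I'|)$. Hence at least

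$$|I'|-\Delta(I)+t(|I|-|I'|)\ge|I|-\Delta(I)$$

positions of $I'$ are retained by all channels.

Each such position $s'$ produces one symbol in each output. Under $H$, these $t$ symbols originate at positions of $I$ that all carry the same letter. The origins cannot all be one position $s$. Otherwise $v(s-1)=v'(s'-1)$ and $v(s)=v'(s')$, which forces $(a,b)=(s-1,s)$, contrary to $a<j<b$.

Pair the smallest origin with the largest. As $s'$ increases, each of the $t$ origins increases strictly, and so do their minimum and maximum. The pairs thus form a self-matching of $x_I$ of size at least $|I|-\Delta(I)$. Then $I$ is weak and contains $j$ and $j+1$, a contradiction.

It follows that every shortest history for $Y$ splits into histories for $Y_{B_1},\dots,Y_{B_m}$. Each piece is shortest, since otherwise it could be replaced. Conversely, all concatenations of shortest pieces have the same length, so they are shortest histories for $Y$. The lengths of the pieces are fixed, so counting the histories with a given word yields the product formula. The last two statements follow from Definition 2 and from the expression of $d$ by the SCS length. ∎

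The next claim records the known structure of words that are confusable under one deletion; see [4], [14]. We include a proof because we also need the embedding numbers.

**Claim 9.** *Let $x\ne z$ have length $\ell$. Write $x=ux'v$ and $z=uz'v$, where $u$ and $v$ are the longest common prefix and suffix, and let $m=|x'|$. Let $a$ be the length of the last run of $u$, and $b$ that of the first run of $v$, with value $0$ for an empty word. Assume that the set $S$ of common subsequences of length $\ell-1$ is nonempty.*

1. *Every word of $S$ is of one of the forms*
$$y^+=u\,x'_{[2,m]}\,v=u\,z'_{[1,m-1]}\,v,\qquad y^-=u\,x'_{[1,m-1]}\,v=u\,z'_{[2,m]}\,v.$$
*In particular, given $x$, $|u|$, and $|v|$, there are at most $2q$ possibilities for $z$.*
2. *If $|S|=2$, then $m\ge2$, $x'=\sigma\tau\sigma\cdots$, and $z'=\tau\sigma\tau\cdots$ for two letters $\sigma\ne\tau$. We call words of this form* twins. *Twins have $|S|=2$, and $S$ determines the pair.*
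3. *$\sum_{y\in S}\sqrt{\mathsf{Emb}(x;y)\,\mathsf{Emb}(z;y)}\le2+(a+b)/2$.*

*Proof:* Suppose that deleting position $i$ of $x$ and position $j\ge i$ of $z$ gives the same word. Then $x$ and $z$ agree outside $[i,j]$, and $x_{s+1}=z_s$ for $i\le s<j$. Hence $x$ is constant from $i$ to the first position of $x'$, and $z$ is constant from the last position of $z'$ to $j$. The common subsequence is therefore $y^+$. The case $j\le i$ gives $y^-$.

If $|S|=2$, then $m\ge2$, and $x'_{s+1}=z'_s$ and $z'_{s+1}=x'_s$ for all $s<m$. This is the alternating form. For words of this form, $y^+$ and $y^-$ differ in every position between $u$ and $v$, so they determine $u$, $v$, and $\{\sigma,\tau\}$.

For 3), let $m\ge2$. If $y^+$ occurs, then $x'_2=z'_1\ne x'_1$ and $z'_{m-1}=x'_m\ne z'_m$, and similarly for $y^-$. Thus, for whichever of the two forms occur,

$$\begin{aligned}\mathsf{Emb}(x;y^+)&=1+a\,\mathbb I\{u\text{ ends with }x'_1\},&\mathsf{Emb}(z;y^+)&=1+b\,\mathbb I\{v\text{ starts with }z'_m\},\\ \mathsf{Emb}(z;y^-)&=1+a\,\mathbb I\{u\text{ ends with }z'_1\},&\mathsf{Emb}(x;y^-)&=1+b\,\mathbb I\{v\text{ starts with }x'_m\}.\end{aligned}\tag{2}$$

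These numbers sum to at most $4+a+b$. If $m=1$, then $S=\{uv\}$, and the two embedding numbers sum to at most $2+a+b$. The arithmetic-geometric mean inequality completes the proof. ∎

**Example 1.** The words $0010$ and $0100$ are twins with $S=\{010,000\}$. For $Y=(010,000)$, both have $W=2$. Whichever of them the decoder returns, it is wrong on two histories. The count in [2] allows deletions only at the two ends of the alternating segment, and so finds one. Pairs of this kind account for the additional term $\frac4{q^2-1}$.

## IV. The $k$-Deletion Channel

In this section $y$ is an output of $k\text{-}\mathsf{Del}$, of length $N=n-k\ge1$. It is uniform on $\Sigma_q^N$. Given $y$, the word $x$ is distributed as follows: choose $k$ of the $n$ positions uniformly, fill them with independent uniform letters, and write $y$ in the rest (see also [9, Observation 9]).

Number the gaps of $y$ by $0,\dots,N$, and let $b_g$ be the number of letters inserted in gap $g$. The vector $(b_0,\dots,b_N)$ is uniform among the nonnegative integer vectors with sum $k$, so its entries are exchangeable. The lazy decoder always has distance $k$ from $x$. Let $\lambda(y)$ be the maximum of $|I|/\delta(y_I)$ over all nonempty intervals $I$.

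**Lemma 10.** *For every word $z$,*

$$\mathbb E[d(z,x)\mid y]\ge k+\Big(1-\frac{64k\lambda(y)}{N+1}\Big)d(z,y).$$

*Proof:* Write $\lambda=\lambda(y)\ge1$. Fix a way to obtain $z$ from $y$ by $d(z,y)$ edits. Charge each insertion to its gap, and the deletion of the $j$-th symbol to gap $j$. Let $a_g$ be the charge of gap $g$.

Form a word by inserting into $y$ the letters inserted by $z$ and those inserted by $x$. This is the word of a two-channel history with outputs $x$ and $z$, in which each edit causes exactly one deletion. For a block $B$, let $x_B,y_B,z_B$ denote the parts of the three words that lie in $B$. Let $a(B)$ and $b(B)$ count the edits of $z$ and of $x$ in $B$.

We have $d(x_B,y_B)=b(B)$. We also have $d(z_B,y_B)=a(B)$, since the number of edits was minimal. Lemma 8 and the triangle inequality give

$$d(z,x)\ge\sum_B|a(B)-b(B)|=k+d(z,y)-2\sum_B\min\{a(B),b(B)\}.\tag{3}$$

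If $\Delta(B)=a(B)+b(B)\ge1$, then $\delta(y_B)\le3\Delta(B)$ by Claims 5 and 7. The edits of $B$ are thus charged to an interval $G_B$ of gaps with

$$|G_B|=|y_B|+1\le4\lambda\Delta(B)\le8\lambda\max\{a(B),b(B)\}.$$

We now use the covering argument behind the Hardy–Littlewood maximal inequality. Arrange the gaps on a cycle. Let $U_a$ be the union of all arcs $G$ with $|G|\le8\lambda\sum_{g\in G}a_g$, and define $U_b$ likewise. A minimal subcover covers each gap at most twice. Hence $|U_a|\le16\lambda\,d(z,y)$ and $|U_b|\le16\lambda k$.

If $a(B)\ge b(B)$ then $G_B\subseteq U_a$, and otherwise $G_B\subseteq U_b$. Therefore

$$\sum_B\min\{a(B),b(B)\}\le\sum_{g\in U_a}b_g+\sum_{g\in U_b}a_g.$$

The set $U_a$ is not random, and $\mathbb E\,b_g=k/(N+1)$. Invariance under rotation gives $\Pr\{g\in U_b\}\le16\lambda k/(N+1)$. Each of the two sums thus has expectation at most $16\lambda k\,d(z,y)/(N+1)$. Substituting in (3) proves the lemma. ∎

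**Theorem 11.** *Let a uniformly random word of $\Sigma_q^n$ be sent over $k\text{-}\mathsf{Del}$, where $k<n$.*

1. *If $64k\lambda(y)\le n-k$, then $y$ is the unique optimal decoder output, so $\mathcal D_{\mathsf{ML}^*}(y)=y$.*
2. *If $k\le n/(600\ln n)$, then this condition holds for all but an $O(1/n)$ fraction of the outputs $y$.*
3. *If $2qn/\log_qn\le k\le n/2$, then $\mathcal D_{\mathsf{ML}^*}(y)\ne y$ for a $1-o(1)$ fraction of the outputs, as $n\to\infty$.*

*Proof:* Part 1) follows from Lemma 10. By Claim 5, $\Pr\{\lambda(y)\ge8\ln n\}\le C/n$, which gives 2).

For 3), split $y$ into $\Omega(n/\log n)$ disjoint windows of length $\lceil\frac12\log_qn\rceil$. Each is constant with probability at least $n^{-1/2}$, independently. Hence almost every $y$ has a run of length $r\ge\frac12\log_qn$. Let $z$ be $y$ with this run prolonged by one symbol. Always $d(z,x)\le k+1$. If the letter of the run is inserted in one of the $r+1$ gaps that touch the run, then $d(z,x)=k-1$.

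By exchangeability, the number of insertions in these gaps is distributed as $b_0+\dots+b_r$. This is at least the number $Q$ of inserted positions among the first $r$ positions of $x$. The expectation of a convex function of a hypergeometric variable is at most that for the corresponding binomial variable [15, Theorem 4]. So the probability that the letter is not inserted there is at most

$$\mathbb E(1-1/q)^Q\le\Big(1-\frac k{qn}\Big)^r\le e^{-1}.$$

Thus $\mathbb E[d(z,x)\mid y]\le k-1+2/e<k$. ∎

## V. Multiple Deletion Channels

We turn to $t\ge1$ independent instances of $\mathsf{Del}(p)$. In addition to (1), we use the notation

$$\alpha_r=1-(1-p)^r,\qquad R_t=\sum_{r\ge1}\frac{(q-1)^2}{q^{r+1}}r^t,\qquad h=\ln\frac1p,\qquad\kappa=\frac1{e\ln q}.$$

Here $(q-1)^2q^{-r-1}$ is the probability that a given interval of length $r$, touching neither end of the word, is a run.

Two constants are fixed in order: first a large integer $K=K(q)$, and then a small $c_0=c_0(q)>0$. **Throughout this section, $tp\le c_0$.** In particular, $p$ is small and $h$ is large.

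### A. Runs and Alternating Sequences

The following elementary estimates are proved in Appendix A.

**Claim 12.** *Let $g,L\ge0$. Let $a,b$ be independent nonnegative integer random variables with $\Pr\{a\ge j\},\Pr\{b\ge j\}\le q^{1-j}$ for all $j$. Then*

$$\mathcal P_{\rm run}\ge\frac14\sum_{r\ge1}q^{1-r}\alpha_r^t\ge\frac14\max\{p^t,(0.9\kappa tp)^t\},\tag{4}$$

$$p^t\,\mathbb E\Big(g+\frac{a+b}2\Big)^t\le Cq^{2g}(3/4)^t\,\mathcal P_{\rm run},\tag{5}$$

$$\sum_{r>L}q^{1-r}r^t+\mathbb E\Big[\Big(2+\frac{a+b}2\Big)^t\mathbb I\{a+b>L\}\Big]\le(Ct)^tq^{-L/2}.\tag{6}$$

*In particular, $\mathcal P_{\rm run}\le R_tp^t\le(Ctp)^t$.*

For twins $x,z$, let $\omega(x,z)$ be the sum of $\min\{W(x;Y),W(z;Y)\}$ over all $Y\in\{y^+,y^-\}^t$ whose entries are not all equal. Define

$$T_\ell(s)\triangleq2q^{-\ell}\sum\omega(x,z),$$

where the sum is over unordered pairs of twins of length $\ell$ with $|u|=s$.

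**Lemma 13.** *We have $0\le T_\ell(s)\le A_t$ and $A_tp^t\le C(3/4)^t\mathcal P_{\rm run}$. If $L\ge2$ is an integer and $L\le s\le\ell-2L$, then $T_\ell(s)\ge A_t-(Ct)^tq^{-L/2}$.*

*Proof:* Given $s$ and the length $m\ge2$ of the alternating segment, there are $\binom q2q^{\ell-m}$ pairs. So $T_\ell(s)$ is a weighted sum over $m$ of the mean of $\omega$ for uniform $u,v$. The weights are $(q-1)q^{1-m}$, and their sum over all $m\ge2$ is $1$.

Denote the embedding numbers in (2) by $U_0=\mathsf{Emb}(x;y^+)$, $U_1=\mathsf{Emb}(z;y^-)$, $V_0=\mathsf{Emb}(x;y^-)$, and $V_1=\mathsf{Emb}(z;y^+)$. Then

$$\omega=\sum_{j=1}^{t-1}\binom tj\min\{U_0^jV_0^{t-j},\,V_1^jU_1^{t-j}\}.$$

Extend $u$ to the left and $v$ to the right by infinitely many uniform letters. This can only increase $\omega$. Call the new value $\omega_\infty$.

At most one of $U_0,U_1$ exceeds $1$, and the same holds for $V_0,V_1$. Put $M=\min\{U_0,V_1\}$ and $M'=\min\{U_1,V_0\}$. If $M>1$, then $U_1=V_0=1$ and the $j$-th minimum is $M^j$. If $M'>1$, it is $M'^{\,t-j}$. Otherwise it is $1$. In all cases it equals $M^j+M'^{\,t-j}-1$.

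After the extension, $\Pr\{M>r\}=\Pr\{M'>r\}=q^{-2r}$ for integers $r\ge0$. Hence

$$\mathbb E\,\omega_\infty=\sum_{j=1}^{t-1}\binom tj(2\mathbb EM^j-1)=2\,\mathbb E[(M+1)^t-M^t]-2^t=A_t.$$

This proves $T_\ell(s)\le A_t$.

Let $a$ and $b$ be the run lengths of Claim 9 for the extended words. Bounding each minimum by the geometric mean gives

$$\omega_\infty\le\big(\sqrt{U_0V_1}+\sqrt{V_0U_1}\big)^t\le\big(2+(a+b)/2\big)^t.$$

Now (5) gives the bound on $A_tp^t$, and (6) with $L=0$ gives $A_t\le(Ct)^t$.

For the last statement, keep only $m\le L$. This discards weight $q^{1-L}$. In the remaining terms $|u|,|v|\ge L$, so $\omega=\omega_\infty$ unless $a+b>L$. Apply (6). ∎

### B. The ML$^D$ Decoder

Consider the blocks of the true history, and put $z_B=\mathcal D_{\mathsf{ML}^D}(Y_B)$. Call $d(x_B,z_B)$ the *loss* of $B$. By Lemma 8, the distance between the decoder's output and $x$ is at most the sum of the losses. Since $|z_B|\le|B|$ and each $y_{i,B}$ is a subsequence of both $x_B$ and $z_B$,

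$$d(x_B,z_B)\le2\min_i\Delta_i(B).\tag{7}$$

Let $\ell_0=K(t+h)$. The product $p\ell_0$ can be made as small as we wish by the choice of $c_0$.

**Lemma 14.** *The blocks with $\Delta(B)\ge2t$ or $|B|>\ell_0$ have expected total loss at most $Cnp\,\mathcal P_{\rm run}$.*

*Proof:* The word and the deletions are independent. By Claims 5 and 7, a given interval of length $\ell$ is a block with $j\ge1$ deletions with probability at most

$$\frac{(t\ell p)^j}{j!}\,e^{8j-\ell/4}\le(8e^8tp)^je^{-\ell/8},$$

where we used $(\ell/8)^j/j!\le e^{\ell/8}$. By (7), its loss is at most $2j\le2^j$, and is zero if $j<t$.

Put $C_1=16e^8$. Summing over intervals and over $j$, the expected loss in question is at most

$$Cn\big((C_1tp)^{2t}+(C_1tp)^te^{-\ell_0/8}\big).$$

By (4), $(C_1tp)^{2t}\le4(C_2tp)^t\mathcal P_{\rm run}$ with $C_2=C_1^2/(0.9\kappa)$. When $C_2c_0\le1/2$, we have $(C_2tp)^t\le C_2p\,t\,2^{1-t}\le C_2p$. The second term in the parentheses is at most $4p\,\mathcal P_{\rm run}$ once $K\ge8$ and $e^{K/8}\ge C_1/(0.9\kappa)$. ∎

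Every other block with positive loss has $|B|\le\ell_0$ and $\min_i\Delta_i(B)=1$. Hence $|z_B|$ is $|B|-1$ or $|B|$. In the first case $z_B$ is one of the outputs, the loss is $1$, and we call $B$ a *run error*. In the second case the loss is $2$, and we call $B$ an *equal-length error*.

**Lemma 15.** *The expected number of run errors is at most $(1+Cp)\,n\,\mathcal P_{\rm run}+2$.*

*Proof:* In a run error, $z_B$ is obtained from $x_B$ by shortening a run $R$ of $x$. By Claim 7, $R\subseteq B$, so different errors have different runs.

We first show that every channel $i$ either has a deletion in $R$, or satisfies

$$\Delta_i(J)\ge\max\{2,\delta(x_J)\}\quad\text{for some interval }J\text{ adjacent to }R\text{ with }|J|\le\ell_0.\tag{8}$$

Here "adjacent" means that $J$ ends just before $R$ or starts just after it.

Suppose that channel $i$ retains all of $R$. Let $f(1)<f(2)<\cdots$ be the positions it retains in $B$. Since $y_{i,B}$ is a subsequence of $z_B$, it has an embedding $g$ in $x_B$ that misses a position of $R$. So $g(s)\ne f(s)$ for some $s$ with $f(s)\in R$. By left-right symmetry, assume $g(s)>f(s)$.

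The map $f$ advances through $R$ in steps of one. Hence $g(s_0)>f(s_0)$, where $f(s_0)$ is the last position of $R$. Let $s_1$ be the largest index such that $g>f$ on $[s_0,s_1]$, and put $J^+=[f(s_0),g(s_1)]$. If the index $s_1+1$ exists, then $f(s_1+1)\ge g(s_1+1)>g(s_1)$. The retained positions of $J^+$ are therefore exactly $f(s_0),\dots,f(s_1)$.

The pairs $(f(s),g(s))$ with $s_0\le s\le s_1$ show that $\delta(x_{J^+})\le\Delta_i(J^+)$. The word $x_{J^+}$ is not constant, so its deficiency is at least $2$. Removing the first position of $J^+$, which is retained, gives an interval $J$ as in (8).

Next we bound the probability of (8). Extend $x$ in both directions by independent uniform letters. For an interval $R$, let $\Lambda$ be the maximum of $|J|/\delta(x_J)$ over adjacent intervals with $1\le|J|\le\ell_0$. This variable depends only on letters outside $R$, and its distribution does not depend on $R$. It satisfies $1\le\Lambda\le\ell_0$ and, by Claim 5, $\Pr\{\Lambda\ge\lambda\}\le Ce^{-\lambda/4}$.

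Event (8) requires, for some $j\ge2$, at least $j$ deletions among the nearest $\lfloor\Lambda j\rfloor$ positions on one side of $R$. Since $ep\ell_0\le1/2$, its probability given the word is at most

$$2\sum_{j\ge2}(ep\Lambda)^j\le30p^2\Lambda^2\triangleq\beta.$$

Event (8) is independent of the deletions in $R$, and the channels are independent. So a run of length $r$ gives a run error with probability at most $(\alpha_r+(1-\alpha_r)\beta)^t$.

Put $\nu=\lceil60p\Lambda^2\rceil$ and $\theta=60p\Lambda^2/\nu\le1$. As $\nu p\le1$, we have $\theta\alpha_\nu\ge\theta\nu p/2=\beta$. Using $\alpha_{r+\nu}=\alpha_r+(1-\alpha_r)\alpha_\nu$ and convexity,

$$\big(\alpha_r+(1-\alpha_r)\beta\big)^t\le\big((1-\theta)\alpha_r+\theta\alpha_{r+\nu}\big)^t\le\alpha_r^t+\theta\alpha_{r+\nu}^t.$$

The sum of $\alpha_r^t$ over the runs of $x$ has expectation at most $n\mathcal P_{\rm run}+2$, where the $2$ covers the first and last runs. For the second term, an interval of length $r$ is constant with probability $q^{1-r}$, independently of $\Lambda$. By (4), this term contributes at most

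$$n\,\mathbb E\Big[\theta\sum_{r\ge1}q^{1-r}\alpha_{r+\nu}^t\Big]\le4n\,\mathcal P_{\rm run}\,\mathbb E[\theta q^\nu].$$

Finally, $60p\ell_0\ln q\le1/8$ gives $\mathbb E[\theta q^\nu]\le60qp\,\mathbb E[\Lambda^2e^{\Lambda/8}]\le Cp$. ∎

**Lemma 16.** *The equal-length errors have expected total loss at most $nA_tp^t+Cnph^5\,\mathcal P_{\rm run}$.*

*Proof:* We distinguish two cases.

**Case 1: every channel has exactly one deletion in $B$.** Cancel all deletions outside $B$. This creates no new weak interval, so the cuts at the ends of $B$ stay firm. By Lemma 8, the decoder errs on the resulting history, which has one deletion per channel in the whole word. Its outputs are not all equal, since $|z_B|=|B|$.

Different blocks give different histories of this kind. For each such history, the probability that its word is sent and its $t$ deletions occur is $q^{-n}p^t$. It remains to count these histories.

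An error requires two common supersequences of length $n$. By Claim 9 they are twins $x,z$, all outputs lie in $\{y^+,y^-\}$, and there is no third candidate. For such outputs $Y$, the decoder errs on exactly $\min\{W(x;Y),W(z;Y)\}$ histories. By Lemma 13, the expected loss in this case is at most $p^t\sum_sT_n(s)\le nA_tp^t$.

**Case 2: some channel has at least two deletions in $B$.** We use the Bhattacharyya bound. Fix an interval of length $\ell\le\ell_0$, its content $w$, and a candidate $z\ne w$ of length $\ell$. Some channel has exactly one deletion, so we may assume that Claim 9 applies to $w$ and $z$.

Let $S_1$ and $S_2$ be the sums of $\sqrt{\Pr\{y\mid w\}\Pr\{y\mid z\}}$ over $|y|=\ell-1$ and over $|y|\le\ell-2$, respectively. Claim 9 gives $S_1\le p(2+(a+b)/2)$. The Cauchy–Schwarz inequality gives $S_2\le p^2\ell_0^2$.

The decoder returns $z$ only if the outputs are at least as likely under $z$ as under $w$. All outputs are shorter than $\ell$, and one is shorter than $\ell-1$. With $g=2+p\ell_0^2$, the probability of this event is at most

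$$tS_2(S_1+S_2)^{t-1}\le tp\ell_0^2\cdot p^t\Big(g+\frac{a+b}2\Big)^t.$$

There are at most $n\ell_0^3$ choices of the interval, $|u|$, and $|v|$. For each of them and each $w$, there are at most $2q$ candidates $z$. Averaging over $w$ with (5) bounds the expected loss by

$$Cn\,tp\,\ell_0^5\,q^{2p\ell_0^2}(3/4)^t\,\mathcal P_{\rm run}.$$

Since $p\ell_0^2\le2K^2(c_0t+ph^2)$, we have $q^{2p\ell_0^2}\le C(1.1)^t$ for small $c_0$. The lemma follows from $t(t+h)^5(0.825)^t\le Ch^5$. ∎

### C. The ML$^*$ Decoder

To bound every decoder from below, we construct a second word that is statistically interchangeable with the transmitted one and is far from it. The decoder knows $n$, while the two words need not have equal lengths. We therefore work first with words of random length.

**Definition 17. Swaps.** Let $0<\varepsilon\le1/2$. An *$\varepsilon$-word* is a random word $X$ that has length $\ell\ge0$ with probability $\varepsilon(1-\varepsilon)^\ell$ and is uniform given its length. An *$(\varepsilon,L)$-swap* is a random triple $(X,X',Y)$ such that:

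- $X$ is an $\varepsilon$-word, and $Y$ is distributed as its $t$ channel outputs;
- $(X',X,Y)$ has the same distribution as $(X,X',Y)$;
- if $X\ne X'$, then $d(X,X')\le2$ and the two words share a prefix of length $L$.

The *gain* of the swap is $\gamma=\frac12\mathbb E\,d(X,X')$.

**Lemma 18.** *If an $(\varepsilon,L)$-swap with gain $\gamma$ exists and $L\ge384$, then*

$$\liminf_{n\to\infty}\mathsf P_{\rm err}(n,\mathcal D_{\mathsf{ML}^*})\ge\varepsilon\gamma-Ce^{-L/10}.$$

*Proof:* Take $m=\lfloor\varepsilon n/(1-\varepsilon)\rfloor\le n$ independent copies $(X_j,X'_j,Y_j)$ of the swap. Concatenate them into $X$, $X'$, and $Y$, the last one channel by channel. Let $\mathcal E$ be the event $|X|=n$. Given $\mathcal E$, the pair $(X,Y)$ is a uniform word of length $n$ with its channel outputs. By Stirling's formula,

$$\Pr\{\mathcal E\}=\binom{n+m-1}n\varepsilon^m(1-\varepsilon)^n=\Theta_\varepsilon(n^{-1/2}).$$

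Let $z$ be the output on $Y$ of the ML$^*$ decoder for length $n$, extended arbitrarily to all inputs. Put $F=d(z,X)-d(z,X')$. The triangle inequality gives

$$2d(z,X)\ge d(X,X')+F.\tag{9}$$

We use McDiarmid's inequality [16]. It states that if a function of $m$ independent variables changes by at most $c$ when one variable changes, then it falls at least $s$ below its mean with probability at most $e^{-2s^2/(mc^2)}$.

Condition on all the $Y_j$ and all the unordered pairs $\{X_j,X'_j\}$. Then $z$ is fixed, and the orders of the pairs are independent and uniform. The variable $F$ has mean zero and changes by at most $4$ when one order is reversed. Also, without conditioning, $G=\sum_jd(X_j,X'_j)$ is a sum of independent terms in $[0,2]$. Hence

$$F\ge-n^{2/3}\quad\text{and}\quad G\ge2\gamma m-n^{2/3}\tag{10}$$

hold except with probability $2e^{-n^{1/3}/8}$. They therefore hold with probability $1-o(1)$ given $\mathcal E$.

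It remains to compare $d(X,X')$ with $G$. For each $j$, take a shortest two-channel history with outputs $X_j$ and $X'_j$. It has $d(X_j,X'_j)$ deletions, and we may choose it to have none in its first $L$ positions. Concatenate these $m$ pieces. By Lemma 8, $d(X,X')=\sum_Bd(X_B,X'_B)$, where $X_B$ and $X'_B$ are the outputs of block $B$. On the other hand, $G=\sum_B\Delta(B)$.

Suppose all deletions of $B$ come from one piece. After a common prefix and suffix are removed, $X_B$ and $X'_B$ are the outputs of an interval of a shortest history. So $d(X_B,X'_B)=\Delta(B)$.

Suppose they come from $s\ge2$ pieces. Then $\Delta(B)\le2s$ and $|X_B|\ge(s-1)L\ge sL/2$. In particular $\Delta(B)\le|X_B|$. By Claims 5 and 7,

$$\delta(X_B)\le3\Delta(B)\le12|X_B|/L\le|X_B|/32.$$

Consequently $d(X,X')\ge G-Z$, where $Z$ is the sum of $|I|$ over all intervals $I$ of $X$ with $|I|\ge L$ and $\delta(X_I)\le|I|/32$. The variable $Z$ depends only on $X$, so Claim 5 gives

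$$\mathbb E[Z\mid\mathcal E]\le n\sum_{\ell\ge L}\ell e^{-\ell/8}\le Cne^{-L/10}.$$

By (9) and (10), the nonnegative variable $2d(z,X)+Z$ is at least $2\gamma m-2n^{2/3}$ with probability $1-o(1)$ given $\mathcal E$. Take the conditional expectation and divide by $2n$. ∎

From now on let $L=\lceil10(t+1)h\rceil$, which is at least $384$. By (4),

$$q^{-L/2}\le e^{-L/10}\le p^{t+1}\le4p\,\mathcal P_{\rm run}.\tag{11}$$

We build swaps as follows. Describe the transmission of an $\varepsilon$-word by a random *state* that determines $(X,Y)$. Join some pairs of states by weighted *links*. Linked states must have the same outputs, and their words must satisfy the last condition of Definition 17. The total weight at each state must not exceed its probability.

Give each orientation of a link a probability equal to its weight, and put the remaining mass on pairs of equal states. This defines a swap. Its gain is the sum, over the links, of the weight times the distance between the two words. We will also use that the length $\ell$ of an $\varepsilon$-word satisfies $\varepsilon\,\mathbb E\ell=1-\varepsilon$ and $\mathbb E\ell^2\le2/\varepsilon^2$.

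**Lemma 19.** *For $\varepsilon=\sqrt p$, there is an $(\varepsilon,L)$-swap with $\varepsilon\gamma\ge(1-Cth\sqrt p)(R_t+A_t)p^t$.*

*Proof:* The state is the pair $(X,Y)$. If $|x|=\ell$ and all outputs have length $\ell-1$, then the state $(x,Y)$ has probability $\mu_\ell\,q^{-\ell}W(x;Y)$, where

$$\mu_\ell=\varepsilon(1-\varepsilon)^\ell p^t(1-p)^{t(\ell-1)}.$$

For every $\ell\le1/p$ we use two kinds of links.

**Runs.** Let $|x|=\ell$, and let $y$ be obtained by shortening a run of $x$ that starts after position $L$. Put $Y=(y,\dots,y)$. Link $(x,Y)$ to $(y,Y)$, with the probability of $(x,Y)$ as the weight. The state $(x,Y)$ is in one link. The total weight at $(y,Y)$, divided by the probability of that state, is at most

$$\frac1q\sum_{|x|=\ell}\big(p\,\mathsf{Emb}(x;y)\big)^t\le\frac pq\sum_{|x|=\ell}\mathsf{Emb}(x;y)=p\ell\le1.$$

**Twins.** Let $x,z$ be twins of length $\ell$ with $|u|\ge L$, and let $Y\in\{y^+,y^-\}^t$ have entries that are not all equal. Link $(x,Y)$ to $(z,Y)$, with the smaller of their probabilities as the weight. By Claim 9, these states are in no other link.

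Fix $s$ with $L\le s\le\ell-2L$. The runs of length at most $L$ that start at position $s+1$, together with the twins that have $|u|=s$, contribute

$$\mu_\ell\Big(\sum_{r\le L}\frac{(q-1)^2}{q^{r+1}}r^t+T_\ell(s)\Big)\ge\mu_\ell\big(R_t+A_t-(Ct)^tq^{-L/2}\big)\ge\mu_\ell(1-p)(R_t+A_t)$$

to the gain. The first inequality uses (6) and Lemma 13. The second uses (11), $Ctp\le1$, and $R_t\ge R_1=1$.

Write $\xi_+=\max\{\xi,0\}$. We have $(1-p)^{t(\ell-1)}\ge(1-tp\ell)_+$, and the right side vanishes for $\ell>1/p$. Summing over $s$ and $\ell$ gives

$$\frac{\varepsilon\gamma}{(1-p)(R_t+A_t)p^t}\ge\varepsilon\,\mathbb E\big[(\ell-3L)_+(1-tp\ell)_+\big]\ge\varepsilon\,\mathbb E[\ell-3L-tp\ell^2]\ge1-\varepsilon-3\varepsilon L-\frac{2tp}\varepsilon.$$

Substituting $\varepsilon=\sqrt p$ proves the lemma. ∎

Lemma 19 loses its force for large $t$, because a run deleted from in all channels then typically has further deletions nearby. In that range the twins are negligible, and the next construction allows such deletions.

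**Lemma 20.** *If $t>h^2$, then for $\varepsilon=p^3$ there is an $(\varepsilon,L)$-swap with $\varepsilon\gamma\ge(1-Cp)\mathcal P_{\rm run}$.*

*Proof:* Put $N=p^{-4}$. Since $h\ge5$, we have $e^{-t}\le Ne^{-t}\le p$.

The state consists of $X$ and the numbers $\Delta_i(R)$ for all channels $i$ and runs $R$. It determines the outputs. Call a run *hit* if $\Delta_i(R)\ge1$ for all $i$. Call it *usable* if it starts after position $L$, its length is between $2$ and $Kt$, and $\min_i\Delta_i(R)=1$. A state is *active* if $|X|\le N$, exactly one run is hit, and this run is usable.

Link each active state to the state in which that run $R$ is shorter by one and every $\Delta_i(R)$ is smaller by one. The outputs are the same, and the new state has no hit run. Let the weight be the probability of the active state.

Since $\binom rj/\binom{r-1}{j-1}=r/j$, the ratio between the probability of the active state and that of the new state is

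$$\frac{1-\varepsilon}q\prod_{i=1}^t\frac{|R|\,p}{\Delta_i(R)}\le(Ktp)^t\le e^{-t}.$$

A state with no hit run is in at most $N$ links, so the weights are admissible. The gain is the probability that the state is active.

Condition on $|X|=\ell\le N$. The probability that a usable run starts at a given position of $[L+1,\ell-Kt]$ is at least

$$\mathcal P_{\rm run}-p^t-\sum_{r>Kt}q^{1-r}(rp)^t-2(Ktp)^{2t}.$$

The subtracted terms cover runs of length one, runs that are too long, and runs with at least two deletions in every channel. By (4), each is at most $Ce^{-t}\mathcal P_{\rm run}\le Cp\,\mathcal P_{\rm run}$. For the first term this uses that $t$ is large. For the second it uses (6) and that $K$ is large. For the third it uses that $c_0$ is small.

Disjoint intervals have independent letters and deletions. So the expected number of ordered pairs of distinct hit runs is at most

$$\Big(\ell\sum_{r\ge1}q^{1-r}\alpha_r^t\Big)^2\le16\ell^2\mathcal P_{\rm run}^2\le16p\,\ell\,\mathcal P_{\rm run},$$

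where we used $\mathcal P_{\rm run}\le(Ctp)^t\le e^{-t}$ and $\ell\le N$. The probability of an active state is at least the expected number of usable runs minus the expected number of such pairs. Given $\ell\le N$, it is thus at least $((1-Cp)\ell-L-Kt)\,\mathcal P_{\rm run}$.

Finally, $\varepsilon\,\mathbb E[\ell\,\mathbb I\{\ell\le N\}]\ge1-\varepsilon-2/(\varepsilon N)\ge1-3p$, and $\varepsilon(L+Kt)\le Cp$. Averaging over $\ell$ completes the proof. ∎

We can now state the main result.

**Theorem 21.** *For every $q\ge2$ there are constants $c_0,C>0$ with the following property. Let a uniformly random word of $\Sigma_q^n$ be sent over $t\ge1$ independent instances of $\mathsf{Del}(p)$, where $0<tp\le c_0$. Put $\Phi=\mathcal P_{\rm run}+A_tp^t$, with the notation of (1). Then, for every $n$,*

$$\mathsf P_{\rm err}(n,\mathcal D_{\mathsf{ML}^*})\le\mathsf P_{\rm err}(n,\mathcal D_{\mathsf{ML}^D})\le\big(1+Cp\ln^5(1/p)\big)\Phi+\frac2n,$$

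*and*

$$\liminf_{n\to\infty}\mathsf P_{\rm err}(n,\mathcal D_{\mathsf{ML}^*})\ge\big(1-C\sqrt p\,\ln^3(1/p)\big)\Phi.$$

*Moreover, $(tp/C)^t\le\Phi\le(Ctp)^t$.*

*Proof:* The upper bound is the sum of the bounds in Lemmas 14, 15, and 16.

For the lower bound, apply Lemma 18. By (11), its error term is at most $Cp\,\Phi$. If $t\le h^2$, use the swap of Lemma 19 and the inequality $R_tp^t\ge\mathcal P_{\rm run}$. If $t>h^2$, use the swap of Lemma 20. In this case Lemma 13 gives $A_tp^t\le C(3/4)^t\mathcal P_{\rm run}\le Cp\,\mathcal P_{\rm run}$.

The bounds on $\Phi$ follow from Claim 12 and Lemma 13. ∎

**Corollary 22.** *Fix $q$ and $t$, let $n\to\infty$, and then let $p\to0$. The ML$^*$ and ML$^D$ decoders both have expected normalized distance $(R_t+A_t+o(1))p^t$. This holds for both the lower and the upper limit in $n$. For two channels,*

$$R_2+A_2=\frac{q+1}{q-1}+\frac{2(q^2+1)}{q^2-1}=\frac{3q-1}{q-1}+\frac4{q^2-1}.$$

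*Proof:* We have $\alpha_r/p\le r$ and $\alpha_r/p\to r$. Dominated convergence gives $\mathcal P_{\rm run}/p^t\to R_t$, and Theorem 21 applies. Summing the series for $t=2$ gives $R_2=\frac{q+1}{q-1}$ and $A_2=\frac{4q^2}{q^2-1}-2$. ∎

For $q=2,3,4$, the two-channel constants are $\frac{19}3,\frac92,\frac{59}{15}$, while those of [1] are $5,4,\frac{11}3$. Thus the expression $\frac{3q-1}{q-1}p^2$ is a valid asymptotic lower bound, but it is not the leading term, contrary to the approximation in [2, Theorem 8]. The simulations in [1], [2], with $n=450$ and $p\in[0.005,0.05]$, are reported to agree with the smaller constants. We have not repeated them, and Corollary 22 is a statement about the limit. For one, two, and three binary channels, the leading terms are $p$, $\frac{19}3p^2$, and $\frac{85}3p^3$.

## VI. Conclusion

For long uniformly random words and small $p$, this paper determined the optimal expected normalized distance of $t\le c_0/p$ deletion channels up to a factor $1+o(1)$, and showed that the ML$^D$ decoder attains it. For the $k$-deletion channel, it showed that the lazy decoder ceases to be optimal for typical outputs when $k$ is of order $n/\log n$. The following problems remain open.

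1. Determine the optimal expected normalized distance when $tp$ is not small.
2. Attain the bound of Theorem 21 in time polynomial in both $n$ and $t$.
3. Decide whether the transition in Theorem 11 has a sharp constant.
4. Extend the block decomposition to channels with insertions and substitutions.

## Appendix A

*Proof of Claim 12:* The first inequality in (4) holds because $(q-1)^2/q^2\ge1/4$. The term $r=1$ of the sum equals $p^t$. For $r=\lceil t/\ln q\rceil$ we have $q^{1-r}\ge e^{-t}$. Also $rp\le3c_0$, so $\alpha_r\ge0.9\,rp\ge0.9\,tp/\ln q$. This proves (4).

Maximizing $s^tq^{-\eta s}$ over $s$ shows that

$$s^t\le(\kappa t/\eta)^t\,q^{\eta s}\qquad\text{for all }s\ge0,\ \eta>0.\tag{12}$$

The assumptions on $a$ and $b$ give $\mathbb E\,q^{3(a+b)/4}\le C$. By (12) with $\eta=3/2$, the left side of (5) is at most $Cq^{2g}(2\kappa tp/3)^t$. Since $2/3\le0.9\cdot3/4$, inequality (5) follows from (4).

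For the sum in (6), use (12) with $\eta=1/4$ together with $\mathbb I\{r>L\}\le q^{(r-L)/2}$. For the expectation, use (12) with $\eta=1/2$ together with $\mathbb I\{a+b>L\}\le q^{(a+b-L)/2}$. The left side of (6) is then at most

$$q^{-L/2}\Big((4\kappa t)^t\sum_{r\ge1}q^{1-r/4}+(2\kappa t)^t\,q\,\mathbb E\,q^{3(a+b)/4}\Big)\le(Ct)^tq^{-L/2}.$$

The last statement of the claim follows from $\alpha_r\le rp$ and (6) with $L=0$. ∎
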